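\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SMC}{\operatorname{SMC}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}

\title{Sharp stability of neural collapse in the orthoplex regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ classes share a $d$-dimensional feature space with $d+2\leq n\leq 2d$, the classifiers of maximum margin are known to be spherical codes.
We determine how far from every such code a classifier can be if its margin is within $\eps$ of the maximum.
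The answer has order $\eps^{1/(2d-n+1)}$, except that the exponent is $1/2$ when $n=2d$ and $1/4$ when $n=2d-2$.
For $n=d+2$, a classifier can be within $2^{-d}$ of the maximum margin and still have distance at least $1/8$ from every maximizer.
We also find the sharp stability exponent of Rankin's orthoplex bound and, for $n\leq 2d-2$, the exact worst-case loss of self duality.
The examples come from a tridiagonal Gram matrix, and the matching bounds come from level sets of discrete harmonic functions.
\end{abstract}

\section{Introduction}

The last layer of a neural network classifies a feature vector in $\R^d$ by comparing its inner products with $n$ weight vectors.
Papyan, Han, and Donoho~\cite{PapyanHD:20} observed that prolonged training drives the features of each class to a single point, and that these points align with the weights to form a regular simplex.
To describe this \textit{neural collapse} when a simplex does not fit in $\R^d$, Jiang et al.~\cite{JiangEtal:24} treat the weights $W=\{w_k\}_{k\in[n]}$ and features $H=\{h_k\}_{k\in[n]}$ as free points of the sphere $S^{d-1}$.
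They show that as the temperature tends to zero, cross-entropy minimizers approach maximizers of the \textbf{margin}
\[
\min_{k\in[n]}\,\min_{j\neq k}\,\langle w_k-w_j,h_k\rangle.
\]
(Features from the same class do not interact in the margin, so we record just one per class.)
Two quantities attached to a configuration $X=\{x_i\}_{i\in[n]}$ in $S^{d-1}$ are relevant:
\[
\delta(X):=\min_{k\in[n]}\operatorname{dist}\big(x_k,\conv\{x_j\}_{j\neq k}\big),
\qquad
\alpha(X):=\max_{j\neq k}\,\langle x_j,x_k\rangle.
\]
For distinct weights $W$, the best choice of $H$ gives margin $\delta(W)$, while $H=W$ gives margin $1-\alpha(W)$.
Maximizers of $\delta$ are called \textbf{softmax codes}, and minimizers of $\alpha$ are called \textbf{spherical codes}.

Throughout, we work in the \textbf{orthoplex regime} $d+2\leq n\leq 2d$, and we put
\[
l:=n-d\geq2,
\qquad
r:=2d-n\geq0,
\qquad\text{so that}\qquad
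d=l+r,
\qquad
n=2l+r.
\]
Rankin~\cite{Rankin:55} proved that the minimum of $\alpha$ is $0$ in this regime, and that it is positive when $n>2d$.
Recently, Alcala et al.~\cite{AlcalaEtal:26} proved that $\delta(X)$ takes its maximum value $1$ exactly when $\alpha(X)=0$.
The two kinds of codes thus form a single set, which we denote by $\SMC(d,n)$.
They also proved \textit{self duality}: margin $1$ forces $H=W$.

A trained network does not attain the maximum margin exactly, so one would like to know how much of this survives at margin $1-\eps$.
We identify configurations with $d\times n$ matrices and define
\begin{gather*}
D(X):=\min_{Y\in\SMC(d,n)}\|X-Y\|_F,\\
\omega_\alpha(\eps):=\sup\{D(X):\alpha(X)\leq\eps\},
\qquad
\omega_\delta(\eps):=\sup\{D(X):\delta(X)\geq1-\eps\}.
\end{gather*}
The set $\SMC(d,n)$ is invariant under rotation and relabeling, so $D$ ignores both.
Since $\delta\geq1-\alpha$, we have $\omega_\alpha\leq\omega_\delta$.

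The closest earlier result is due to B\"or\"oczky, B\"or\"oczky, Glazyrin, and Kov\'acs~\cite[Theorem~1.1]{BoroczkyBGK:17}, who proved that $\omega_\alpha(\eps)=O(\eps)$ when $n=2d$, and this order is optimal.
(They take $d\geq3$; the case of four points on a circle is elementary.)
B\"or\"oczky and Glazyrin~\cite{BoroczkyG:17} treat codes that attain Delsarte's linear programming bound, and they obtain an exponent of at least $1/2$ in every known example.
Neither result applies when $n<2d$, where the codes come in continuous families.
There, the tilted square pyramid of Bondarenko, Hardin, and Saff~\cite{BondarenkoHS:14} rules out exponents above $1/2$ for $(d,n)=(3,5)$, and Zlatanov~\cite{Zlatanov:26} uses related deformations for general $n<2d$ to design codes for the Gaussian channel.
The \L{}ojasiewicz inequality supplies some positive exponent, but we are not aware of earlier work that identifies the best one.

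In this paper, we find the exact exponents of $\omega_\alpha$ and $\omega_\delta$ for every $d$ and $n$ in the orthoplex regime; see Table~\ref{table.exponents}.
We also track the dependence on the dimension, which is governed by
\[
\Phi(\eps):=\min\bigg\{\,l,\ \frac{\eps^{2/(r+1)}}{1-\eps^{2/(r+1)}}\,\bigg\}.
\]
Specifically, for $r\geq3$ and $0<\eps<n^{-5}$, we show that
\begin{equation}
\label{eq.main}
\tfrac{1}{1100}\,\Phi(\eps)
\leq\omega_\alpha(\eps)^2
\leq\omega_\delta(\eps)^2
\leq144\,\Phi(n^5\eps).
\end{equation}
If $\eps\leq n^{-10}$, then $\Phi(n^5\eps)\leq 2n^{10/(r+1)}\Phi(\eps)$, and so the two ends of~\eqref{eq.main} agree up to an absolute constant as soon as $r\geq\log n$.
For example, if $n=3d/2$ and $e^{-d}\leq\eps\leq n^{-10}$, then the worst-case root-mean-square distance of the weights from a softmax code has order $1/\sqrt{\log(1/\eps)}$.

Section~\ref{sec.dumbbells} constructs the examples behind the lower bound, and Section~\ref{sec.rounding} proves the matching upper bound on $\omega_\alpha$.
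Section~\ref{sec.duality} gives sharp quantitative forms of Lemma~4 and Theorem~5 in~\cite{AlcalaEtal:26}, which Section~\ref{sec.softmax} uses to determine $\omega_\delta$.
Section~\ref{sec.discussion} lists some open questions.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
 & $n=2d$ & $n=2d-1$ & $n=2d-2$ & $d+2\leq n\leq 2d-3$\\ \hline
$\omega_\alpha(\eps)$ & $\eps$ & $\eps^{1/2}$ & $\eps^{1/3}$ & $\eps^{1/(2d-n+1)}$\\
$\omega_\delta(\eps)$ & $\eps^{1/2}$ & $\eps^{1/2}$ & $\eps^{1/4}$ & $\eps^{1/(2d-n+1)}$
\end{tabular}
\caption{Exact orders as $\eps\to0$ with $d$ and $n$ fixed. The top left entry is from~\cite{BoroczkyBGK:17}. The rest of the top row follows from Theorems~\ref{thm.lower} and~\ref{thm.upper}, and the bottom row is Theorem~\ref{thm.softmax}.\label{table.exponents}}
\end{table}

\section{Nearly optimal, yet far from every code}
\label{sec.dumbbells}

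The goal of this section is the following lower bound.

\begin{theorem}
\label{thm.lower}
Suppose $r\geq1$ and $0<\eps\leq1/e$.
Then
\[
\omega_\alpha(\eps)\geq\tfrac18\,\eps^{1/(r+1)}
\qquad\text{and}\qquad
\omega_\alpha(\eps)^2\geq\tfrac1{1100}\,\Phi(\eps).
\]
Furthermore, some configuration $X$ has $\alpha(X)\leq2^{-r-2}$ and $D(X)\geq1/8$.
\end{theorem}

To certify that a configuration is far from every code, we use part of the known classification of these codes.

\begin{proposition}[see Theorem~2 in~\cite{CoxKMP:20}, cf.~\cite{Kuperberg:07}]
\label{prop.batches}
For every $Y\in\SMC(d,n)$, there are disjoint sets $B_1,\ldots,B_l\subseteq[n]$ such that for each $a\in[l]$, the vectors $\{y_i\}_{i\in B_a}$ are linearly dependent and are orthogonal to every $y_j$ with $j\notin B_a$.
\end{proposition}

Our plan is to tie two would-be batches together with a long path, as in Figure~\ref{fig.dumbbell}.
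Separating them requires breaking one link of the path, whereas the effect on $\alpha$ is roughly the product of all the links.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.2,font=\small]
\coordinate (bp) at (0,0.6);
\coordinate (bm) at (0,-0.6);
\coordinate (cp) at (6,0.6);
\coordinate (cm) at (6,-0.6);
\foreach \i in {1,2,3,4}{
  \coordinate (p\i) at (1.2*\i,0);
  \node[below] at (p\i) {$p_{\i}$};
}
\draw[very thick] (bp)--(bm) (cp)--(cm);
\draw (bp)--(p1)--(bm) (p1)--(p4) (cp)--(p4)--(cm);
\foreach \v in {bp,bm,cp,cm,p1,p2,p3,p4}{\fill (\v) circle (1.6pt);}
\node[left] at (bp) {$b_+$};
\node[left] at (bm) {$b_-$};
\node[right] at (cp) {$c_+$};
\node[right] at (cm) {$c_-$};
\end{tikzpicture}
\caption{A dumbbell with $q=4$. Thin edges mark inner products equal to $-t$, and thick edges join nearly antipodal vectors. The only positive inner products run between the two ends, and they have order $t^{q+1}$.\label{fig.dumbbell}}
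\end{figure}

\begin{lemma}
\label{lem.dumbbell}
For every integer $q\geq1$ and $0<t\leq1/4$, there are unit vectors $b_+,b_-,p_1,\ldots,p_q,c_+,c_-$ in $\R^{q+2}$ such that, for all choices of signs and all $j\in[q-1]$,
\begin{gather*}
\langle b_\pm,p_1\rangle=\langle p_j,p_{j+1}\rangle=\langle p_q,c_\pm\rangle=-t,\\
\langle b_+,b_-\rangle<0,
\qquad
\langle c_+,c_-\rangle<0,
\qquad
0<\langle b_\pm,c_\pm\rangle\leq t(2t)^q,
\end{gather*}
and all other inner products between distinct vectors vanish.
\end{lemma}

We call this configuration a \textbf{dumbbell}.
For $q=1$, it is the tilted pyramid of~\cite{BondarenkoHS:14}.

\begin{proof}
Let $M$ be the $q\times q$ tridiagonal matrix with $1$ on the diagonal and $-t$ beside it.
Then $M\succeq\frac12I$ by diagonal dominance.
Take a basis $p_1,\ldots,p_q$ of $\R^q$ with Gram matrix $M$.
Its dual basis $p_1^*,\ldots,p_q^*$ has Gram matrix $M^{-1}$, so $b:=-tp_1^*$ and $c:=-tp_q^*$ have squared norm at most $2t^2\leq1/8$.
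Put
\[
b_\pm:=b\pm\sqrt{1-\|b\|^2}\,e_{q+1},
\qquad
c_\pm:=c\pm\sqrt{1-\|c\|^2}\,e_{q+2}.
\]
Then $\langle b_+,b_-\rangle=2\|b\|^2-1<0$, and similarly for $c_\pm$.
The cofactor formula gives
\[
\langle b_\pm,c_\pm\rangle
=t^2(M^{-1})_{1q}
=\frac{t^{q+1}}{\det M}
\leq 2^qt^{q+1}.
\]
The remaining inner products follow from the definition of the dual basis.
\end{proof}

\begin{lemma}
\label{lem.far}
For every integer $1\leq k\leq\min\{l/2,r\}$ and $0<t\leq1/4$, there is an $n$-point configuration $X$ in $S^{d-1}$ with
\[
\alpha(X)\leq t(2t)^{\lfloor r/k\rfloor}
\qquad\text{and}\qquad
D(X)^2\geq kt^2/4.
\]
\end{lemma}

\begin{proof}
Put $q:=\lfloor r/k\rfloor$.
In mutually orthogonal subspaces, place $k$ dumbbells, $l-2k$ antipodal pairs, and $r-kq$ single unit vectors.
This uses $2l+r=n$ vectors and $l+r=d$ dimensions, and the bound on $\alpha(X)$ follows from Lemma~\ref{lem.dumbbell}.
By a \textit{twin}, we mean one of the antipodal pairs, or an end $\{b_+,b_-\}$ or $\{c_+,c_-\}$ of a dumbbell.
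There are exactly $l$ twins.

Fix $Y\in\SMC(d,n)$, with batches $B_1,\ldots,B_l$ as in Proposition~\ref{prop.batches}.
Call a dumbbell \textit{cut} if some batch contains some, but not all, of its indices.
The inner products equal to $-t$ connect the dumbbell, so a cut dumbbell has indices $i,j$ with $\langle x_i,x_j\rangle=-t$ and $\langle y_i,y_j\rangle=0$.
Since
\begin{equation}
\label{eq.lipschitz}
|\langle x_i,x_j\rangle-\langle y_i,y_j\rangle|^2
\leq\big(\|x_i-y_i\|+\|x_j-y_j\|\big)^2
\leq2\|x_i-y_i\|^2+2\|x_j-y_j\|^2,
\end{equation}
each cut dumbbell contributes at least $t^2/2$ to $\|X-Y\|_F^2$.
We are done if at least $k/2$ dumbbells are cut.

Otherwise, more than $k/2$ dumbbells are uncut.
Each of these has two twins but meets at most one batch, so more than $k/2$ of the $l$ batches contain no twin.
Let $B$ be such a batch.
In each row of the Gram matrix of $\{x_i\}_{i\in B}$, the off-diagonal entries have absolute sum at most $2t\leq1/2$, so its eigenvalues are at least $1/2$.
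Take a unit vector $f\in\R^n$ supported on $B$ with $Yf=0$.
Then
\[
\frac12\leq\|Xf\|^2=\|(X-Y)f\|^2\leq\sum_{i\in B}\|x_i-y_i\|^2.
\]
Summing over these batches gives $\|X-Y\|_F^2\geq k/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
The last claim is Lemma~\ref{lem.far} with $k=1$ and $t=1/4$.
For the others, put $s:=\eps^{1/(r+1)}$ and $t:=s^k/4$.
Since $k(\lfloor r/k\rfloor+1)\geq r+1$, Lemma~\ref{lem.far} gives $\alpha(X)\leq\eps$, and so
\[
\omega_\alpha(\eps)^2\geq ks^{2k}/64
\qquad\text{whenever}\qquad
1\leq k\leq\min\{l/2,r\}.
\]
Taking $k=1$ proves the first bound.

Next, put $\phi:=s^2/(1-s^2)$.
Then $\phi\leq(r+1)/(2\log(1/\eps))\leq r$, so we may take $k:=\min\{\lfloor l/2\rfloor,\lceil\phi\rceil\}$.
Since $k-1\leq\phi$, we have $s^{2k}\geq s^2(1+1/\phi)^{-\phi}\geq s^2/e$.
If $\phi\leq1$, then $ks^2\geq\phi/2$, and if $\phi>1$, then $ks^2\geq\frac12\min\{l/3,\phi\}$.
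In both cases, $\omega_\alpha(\eps)^2\geq\Phi(\eps)/(384e)\geq\Phi(\eps)/1100$.
\end{proof}

\section{Rounding to a spherical code}
\label{sec.rounding}

We now show that dumbbells are essentially the worst case.

\begin{theorem}
\label{thm.upper}
Suppose $r\geq1$ and $0<\eps<n^{-5}$.
Then $\omega_\alpha(\eps)^2\leq100\,\Phi(n^5\eps)$.
\end{theorem}

The proof selects $l$ of the vectors as roots, grows a batch around each root, and orthogonalizes the batches.
The batches are level sets of ratios of harmonic functions.
This idea is borrowed from the study of metastable Markov chains~\cite{BovierEGK:02}; see also Hartfiel and Meyer~\cite{HartfielM:98}, who relate a second eigenvalue near $1$ to near-decomposability of a stochastic matrix.
Here, we must also control how far the vectors move, and choose the levels carefully enough to reach the exact exponent.

For the rest of this section, fix $r\geq1$, $0<\eps<n^{-5}$, and $X$ with $\alpha(X)\leq\eps$.
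Put
\[
\eta:=n^3\eps,
\qquad
\zeta:=n^5\eps,
\qquad
s:=\zeta^{1/(r+1)},
\qquad
\phi:=\frac{s^2}{1-s^2}.
\]
Since $n\geq5$ and $r\geq1$, we have $\eta<1/25$ and $3n\eta\leq\zeta\leq s^2\leq\phi$.

First, we remove the positive inner products by passing to a larger space.
Let $J$ be the all-ones matrix, take $\xi_1,\ldots,\xi_n\in\R^n$ with the positive definite Gram matrix $\eps((n+1)I-J)$, and put $z_i:=x_i\oplus\xi_i\in\R^d\oplus\R^n$.
We identify $x_i$ with $x_i\oplus0$.
The $z_i$ are linearly independent, and $K:=Z^\top Z$ satisfies
\[
K_{ij}\leq0\quad(i\neq j),
\qquad
1\leq K_{ii}\leq2,
\qquad
\|X-Z\|_F^2=n^2\eps.
\]
For $T\subseteq[n]$, let $P_T$ denote the orthogonal projection onto $\spn\{z_j\}_{j\in T}$.
Inequalities between vectors are entrywise, and $f=f_+-f_-$ is the decomposition into positive and negative parts.
Note that $f_+^\top Kf_-\leq0$ for every $f\in\R^n$.

\begin{lemma}
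\label{lem.projection}
Take $T\subseteq[n]$ and $i\notin T$.
\begin{itemize}
\item[(a)]
It holds that $P_Tz_i=-\sum_{j\in T}c(j)z_j$ with $c\geq0$.
Consequently, $\langle z_i-P_Tz_i,z_k-P_Tz_k\rangle\leq0$ for every $k\notin T\cup\{i\}$.
\item[(b)]
If $u\in\R^n$ is nonnegative and $Ku$ vanishes on $T$, then $u(i)\|P_Tz_i\|^2\leq\sum_{j\in T}|K_{ij}|\,u(j)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the standard fact that $K_{TT}f\geq0$ implies $f\geq0$.
(Indeed, $0\leq f_-^\top K_{TT}f\leq-f_-^\top K_{TT}f_-$ forces $f_-=0$.)
The normal equations read $K_{TT}c=-K_{Ti}\geq0$, so $c\geq0$.
The inner product in~(a) equals $K_{ik}+\sum_{j\in T}c(j)K_{jk}\leq0$.
For~(b), we have
\[
K_{TT}\big(u|_T-u(i)c\big)=-\sum_{k\notin T\cup\{i\}}u(k)K_{Tk}\geq0,
\]
and so $u(i)c\leq u|_T$.
Now use $\|P_Tz_i\|^2=\langle z_i,P_Tz_i\rangle=\sum_{j\in T}|K_{ij}|\,c(j)$.
\end{proof}

Next, we select the roots.
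Take an $n\times l$ matrix whose columns are linearly independent members of $\ker X$.
Relabel so that its first $l$ rows form an $l\times l$ submatrix of largest absolute determinant, and multiply on the right by the inverse of this submatrix.
By Cramer's rule, the resulting columns $f_1,\ldots,f_l\in\ker X$ have all entries in $[-1,1]$, and $f_a$ agrees with $e_a$ on $[l]$.
We call the members of $[l]$ \textbf{roots}, and we put $N:=[n]\setminus[l]$, so that $|N|=d$.

For each root $a$, define $u_a\in\R^n$ by $Zu_a=z_a-P_Nz_a$.
Then $u_a$ agrees with $e_a$ on $[l]$, it is nonnegative by Lemma~\ref{lem.projection}(a), and it is harmonic in the sense that $Ku_a$ vanishes on $N$.
Since $Zu_a$ is the shortest vector in $z_a+\spn\{z_j\}_{j\in N}$, we have
\[
\|Zu_a\|^2\leq\|Zf_a\|^2\leq n(n+1)\eps\leq\eta/l.
\]
It follows that
\begin{equation}
\label{eq.roots}
|(Ku_a)(b)|=|\langle Zu_a,Zu_b\rangle|\leq\eta/l
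\qquad\text{for all }a,b\in[l].
\end{equation}
Put $v_a:=\sum_{b\in[l]\setminus\{a\}}u_b$.
For $j\in N$, put $\rho_a(j):=v_a(j)/u_a(j)$, with $\rho_a(j):=\infty$ if $u_a(j)=0$.
For each level $\theta>0$, define
\[
S_a(\theta):=\{j\in N:\rho_a(j)<\theta\},
\qquad
F_a(\theta):=\frac1\theta\bigg(\eta+\sum_{j\in S_a(\theta)}\rho_a(j)\bigg).
\]
The next lemma shows that $F_a(\theta)$ controls the cost of turning $\{a\}\cup S_a(\theta)$ into a batch.

\begin{lemma}
\label{lem.level sets}
Take $a\in[l]$ and $\theta>0$.
\begin{itemize}
\item[(a)]
It holds that $\|z_a-P_{S_a(\theta)}z_a\|^2\leq\eta/l+\eta/\theta$.
In particular, $S_a(3\eta)$ is nonempty.
\item[(b)]
If $T\subseteq N\setminus S_a(\theta)$, then $\|P_Tz_a\|^2\leq\eta/\theta$, and $\|P_Tz_i\|^2\leq2\rho_a(i)/\theta$ for every $i\in S_a(\theta)$.
\item[(c)]
If $b\neq a$ and $0<\theta'\leq1/\theta$, then $S_a(\theta)$ and $S_b(\theta')$ are disjoint.
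\end{itemize}
\end{lemma}

\begin{proof}
For~(a), put $g:=u_a-v_a/\theta$.
Then $g_+$ has support $\{a\}\cup S_a(\theta)$, $g_+(a)=1$, and $Kg$ vanishes on $N$.
By~\eqref{eq.roots},
\[
\|z_a-P_{S_a(\theta)}z_a\|^2
\leq g_+^\top Kg_+
\leq g_+^\top Kg
=(Kg)(a)
\leq\eta/l+\eta/\theta.
\]
For $\theta=3\eta$, the right-hand side is less than $1\leq\|z_a\|^2$, so $S_a(3\eta)$ cannot be empty.

For~(b), note that $u_a\leq v_a/\theta$ on $T$.
For each $i\notin T$, Lemma~\ref{lem.projection}(b) then gives
\[
\theta\,u_a(i)\|P_Tz_i\|^2
\leq\sum_{j\neq i}|K_{ij}|\,v_a(j)
=K_{ii}v_a(i)-(Kv_a)(i).
\]
If $i\in S_a(\theta)$, then $(Kv_a)(i)=0$, so the right-hand side is at most $2v_a(i)$.
If $i=a$, then $v_a(i)=0$, so it is at most $\eta$ by~\eqref{eq.roots}.

For~(c), a common member $j$ would satisfy $u_b(j)\leq v_a(j)<\theta u_a(j)\leq\theta v_b(j)<\theta\theta'u_b(j)\leq u_b(j)$.
\end{proof}

\begin{lemma}
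\label{lem.levels}
After relabeling the roots, there are levels $\theta_1,\ldots,\theta_l\geq3\eta$ with $\theta_1=1$ such that the sets $S_a(\theta_a)$ are pairwise disjoint and $\sum_{a=2}^lF_a(\theta_a)\leq5\phi$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.level sets}, the sets $S_a(1)$ are nonempty and disjoint, so the integers $r_a:=|S_a(1)|-1\geq0$ have sum at most $d-l=r$.
Relabel so that $r_1\geq\cdots\geq r_l$, and put $\theta_1:=1$.

Fix $a$.
List the values $\rho_a(j)$ that lie in $[3\eta,1)$, with multiplicity, as $t_1\leq\cdots\leq t_k$, and put $t_{k+1}:=1$.
Since $S_a(3\eta)$ is nonempty, we have $k\leq r_a$.
Define
\[
\mu_a:=\min_{i\in[k+1]}F_a(t_i),
\qquad
\sigma_0:=\eta+\sum_{j\in S_a(3\eta)}\rho_a(j),
\qquad
\sigma_i:=\sigma_{i-1}+t_i.
\]
Then $\sigma_0\leq3n\eta\leq\zeta$.
Also, $\mu_a\leq F_a(t_i)\leq\sigma_{i-1}/t_i$, and so $\sigma_i\leq(1+1/\mu_a)\sigma_{i-1}$ for each $i\in[k+1]$.
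Since $\sigma_k=F_a(1)$ and $\sigma_{k+1}\geq1$, we obtain
\begin{equation}
\label{eq.growth}
F_a(1)\leq\zeta(1+1/\mu_a)^{r_a},
\qquad
1\leq\zeta(1+1/\mu_a)^{r_a+1}.
\end{equation}

Whenever $r_a=0$, we take $\theta_a:=1$.
Each such root has $F_a(1)\leq4\eta$, so together they contribute at most $4l\eta\leq\phi$.
For the other roots, we consider two cases.

\medskip
\noindent
\textbf{Case I:} $r_2<r/2$.
For each $a\geq2$ with $r_a\geq1$, take $\theta_a\in[3\eta,1]$ with $F_a(\theta_a)=\mu_a$.
Since $2r_a\leq r-1$, we have $p:=\frac{r+1}{2(r_a+1)}\geq1$.
By~\eqref{eq.growth} and Bernoulli's inequality,
\[
1+1/\mu_a\geq\zeta^{-1/(r_a+1)}=(1+1/\phi)^p\geq1+p/\phi.
\]
Thus $\mu_a\leq\phi/p\leq4r_a\phi/r$, and these terms sum to at most $4\phi$.
All levels are at most $1$, so the level sets are disjoint.

\medskip
\noindent
\textbf{Case II:} $r_1=r_2=r/2$.
Then $r_a=0$ for all $a\geq3$, and the sets $S_a(1)$ partition $N$.
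If $\min\{\mu_1,\mu_2\}\leq\phi$, then we label the first two roots so that $\mu_2\leq\phi$, and we take $\theta_2\in[3\eta,1]$ with $F_2(\theta_2)=\mu_2$.
Otherwise, \eqref{eq.growth} gives
\[
F_a(1)\leq\zeta(1+1/\phi)^{r/2}=s^{r+1}s^{-r}=s
\qquad\text{for every }a\in[l].
\]
In particular, $S_a(1)=S_a(s)$ for every $a$.
By Lemma~\ref{lem.level sets}(c), the set $S_2(1/s)$ avoids every $S_a(1)$ with $a\neq2$, so it equals $S_2(1)$.
Taking $\theta_2:=1/s$ therefore preserves disjointness, and $F_2(\theta_2)=sF_2(1)\leq s^2\leq\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Call $Y=\{y_i\}_{i\in[n]}$ in $\R^d\oplus\R^n$ \textit{admissible} if its vectors are nonzero, have pairwise nonpositive inner products, and lie in a $d$-dimensional subspace $V$.
We claim that
\begin{equation}
\label{eq.admissible}
D(X)\leq2\|X-Y\|_F
\qquad\text{for every admissible }Y.
\end{equation}
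Indeed, $\hat y_i:=y_i/\|y_i\|$ satisfies $\|x_i-\hat y_i\|\leq2\|x_i-y_i\|$.
By the polar decomposition, the linear functional $Q\mapsto\sum_i\langle x_i,Q\hat y_i\rangle$ on contractions $V\to\R^d$ is maximized by an isometry $Q$.
Comparing $Q$ with the orthogonal projection onto $\R^d$ gives $\|X-Q\hat Y\|_F\leq\|X-\hat Y\|_F$.
Since $Q\hat Y\in\SMC(d,n)$, the claim follows.

One admissible configuration is obtained by keeping $r$ of the $z_i$ and replacing the other $2l$ by the vertices of an $l$-dimensional unit orthoplex orthogonal to those we keep.
It satisfies $\|X-Y\|_F^2\leq n^2\eps+8l\leq9l$, and so $D(X)^2\leq36\,l$.
It remains to prove that $D(X)^2\leq100\,\phi$.

Take the levels from Lemma~\ref{lem.levels}.
Put $S_a:=S_a(\theta_a)$ for $a\geq2$, and let $S_1\supseteq S_1(1)$ be the rest of $N$.
Put $T_a:=S_1\cup\cdots\cup S_{a-1}$, with $T_1$ empty, and let $V_a$ be the range of $P_{T_{a+1}}-P_{T_a}$.
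The spaces $V_1,\ldots,V_l$ are mutually orthogonal, and their dimensions sum to $d$.
For each root $a$, define the following members of $V_a$:
\[
y_i:=z_i-P_{T_a}z_i\quad(i\in S_a),
\qquad
y_a:=(P_{T_{a+1}}-P_{T_a})z_a.
\]
For $i\in S_a$, we have $\langle y_a,y_i\rangle=\langle z_a-P_{T_a}z_a,y_i\rangle$, so Lemma~\ref{lem.projection}(a) shows that all pairwise inner products in $Y$ are nonpositive.
The $y_i$ with $i\in N$ are nonzero by linear independence.
For a root $a$, Lemma~\ref{lem.level sets} gives
\[
\|z_a-y_a\|^2
=\|z_a-P_{T_{a+1}}z_a\|^2+\|P_{T_a}z_a\|^2
\leq\eta/l+2\eta/\theta_a
<1,
\]
so $y_a$ is nonzero, too.
Hence $Y$ is admissible.
The vectors indexed by $S_1$ do not move, so the last display and Lemma~\ref{lem.level sets}(b) give
\[
\|Z-Y\|_F^2
\leq3\eta+2\sum_{a=2}^lF_a(\theta_a)
\leq11\phi.
\]
Since $\|X-Z\|_F^2\leq\phi$, we conclude from~\eqref{eq.admissible} that $D(X)\leq2(1+\sqrt{11})\sqrt\phi\leq10\sqrt\phi$.
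\end{proof}

\section{Approximate self duality from Radon's theorem}
\label{sec.duality}

Unlike the distance to $\SMC(d,n)$, the other conclusions of~\cite{AlcalaEtal:26} about margin maximizers degrade at a rate that does not depend on $d$ or $n$.
In this section and the next, we take $0<\eps<1$ and write
\[
\gamma:=1-\eps,
\qquad
\beta:=\sqrt{1-\gamma^2}\leq\sqrt{2\eps}.
\]

\begin{theorem}
\label{thm.duality}
If $(W,H)$ has margin at least $\gamma$, then
\begin{itemize}
\item[(a)]
$\langle w_k,h_k\rangle\geq\gamma-\sqrt{1-\gamma^2}$ for every $k\in[n]$, and
\item[(b)]
$\alpha(W)^2\leq2\sqrt\eps+4\eps$.
\end{itemize}
Furthermore, if $r\geq2$, then equality in~(a) is achieved for some $k$ at every $\eps$, and $\alpha(W)^2=(2-o(1))\sqrt\eps$ is achieved as $\eps\to0$.
\end{theorem}

For $r\geq2$, the worst cases of $\|w_k-h_k\|$ and $\alpha(W)$ therefore both have order $\eps^{1/4}$.
The proof uses a refinement of the Radon argument in Lemma~3 of~\cite{AlcalaEtal:26}.
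An \textit{affine dependence} of $W$ is a nonzero $f\in\ker W$ whose entries sum to zero; one exists since $n\geq d+2$.

\begin{lemma}
\label{lem.radon}
Suppose $(W,H)$ has margin at least $\gamma$.
Given an affine dependence $f$ of $W$, put $\lambda:=f_+/\|f_+\|_1$ and $v:=W\lambda$.
Then $v\in\conv\{w_j\}_{j\neq k}$ for every $k$, and $\|v\|\leq\beta$.
Furthermore, if $\lambda(k)>0$, then
\[
\|w_k-h_k\|\leq\beta+\sqrt{\eps^2+\beta^2/\lambda(k)}.
\]
\end{lemma}

\begin{proof}
We also have $v=Wf_-/\|f_-\|_1$, and no index lies in the supports of both $f_+$ and $f_-$.
This gives the first claim, and with it, $\|w_k-v\|\geq\langle w_k-v,h_k\rangle\geq\gamma$ for every $k$.
Every term on the left-hand side of the identity
\[
\sum_{k=1}^n\lambda(k)\big(\|w_k-v\|^2-\gamma^2\big)=\beta^2-\|v\|^2
\]
is therefore nonnegative.
It follows that $\|v\|\leq\beta$, and that $\|w_k-v\|^2\leq\gamma^2+\beta^2/\lambda(k)$ when $\lambda(k)>0$.
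In that case, $\|w_k-v-h_k\|^2\leq\|w_k-v\|^2-2\gamma+1\leq\eps^2+\beta^2/\lambda(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.duality}]
Take $v$ as in Lemma~\ref{lem.radon}.
Then $\langle w_k,h_k\rangle\geq\gamma+\langle v,h_k\rangle\geq\gamma-\beta$, which is~(a).

For~(b), say $\alpha:=\alpha(W)=\langle w_1,w_2\rangle$, which is nonnegative by Rankin's bound.
The point $\alpha w_2+(1-\alpha)v$ lies in $\conv\{w_j\}_{j\neq1}$, and so
\[
\gamma^2
\leq\|w_1-\alpha w_2-(1-\alpha)v\|^2
=1-\alpha^2-2(1-\alpha)\langle w_1-\alpha w_2,v\rangle+(1-\alpha)^2\|v\|^2.
\]
Averaging this with the inequality obtained by swapping $w_1$ and $w_2$ gives
\[
\alpha^2
\leq\beta^2+(1-\alpha)^2\big(\|v\|^2-\langle w_1+w_2,v\rangle\big)
\leq2\beta^2+(1-\alpha)^2\sqrt{2+2\alpha}\,\beta
\leq2\beta^2+\sqrt2\,\beta
\leq4\eps+2\sqrt\eps.
\]

Now suppose $r\geq2$, and put $v:=-\beta e_1$.
Let $w_3,\ldots,w_n$ be any $n-2$ of the $2d-4$ unit vectors $v\pm\gamma e_j$ with $3\leq j\leq d$, and give them the corresponding features $\pm e_j$.
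We will choose $w_1,w_2,h_1,h_2$ in the plane $\spn\{e_1,e_2\}$.
Then classes $3,\ldots,n$ have margin at least $\gamma$, and their weights all project to the point $v$ of this plane.

For equality in~(a), take
\[
w_1:=(\gamma-\beta)e_1+\sqrt{2\gamma\beta}\,e_2,
\qquad
h_1:=e_1,
\qquad
w_2:=v-\gamma e_2,
\qquad
h_2:=-e_2.
\]
Both classes have margin $\gamma$, and $\langle w_1,h_1\rangle=\gamma-\beta$.

For~(b), fix $0<\kappa<2$, and put $\alpha:=(\kappa\sqrt\eps)^{1/2}$ and $c:=\sqrt{(1+\alpha)/2}$.
Let $w_1,w_2$ be the vectors $ce_1\pm\sqrt{1-c^2}\,e_2$, whose inner product is $\alpha$.
Let $h_1$ and $h_2$ point along the altitudes of the triangle $vw_1w_2$ toward $w_1$ and $w_2$, respectively.
The margin of each of these classes is the length of its altitude, namely
\[
\frac{2\sqrt{1-c^2}\,(c+\beta)}{\sqrt{1+2c\beta+\beta^2}}
=\frac{\sqrt{1-\alpha^2}\,(1+\beta/c)}{\sqrt{1+2c\beta+\beta^2}}
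=1+\Big(1-\frac\kappa2\Big)\sqrt\eps+o(\sqrt\eps).
\]
This exceeds $\gamma$ for all small $\eps$, and $\kappa<2$ was arbitrary.
\end{proof}

\section{The same codes, but different exponents}
\label{sec.softmax}

Although $\delta$ and $\alpha$ have the same optimizers, their stability exponents differ at exactly two values of $r$.

\begin{theorem}
\label{thm.softmax}
Fix $d$ and $n$ in the orthoplex regime.
As $\eps\to0$,
\[
\omega_\delta(\eps)=
\begin{cases}
\Theta(\eps^{1/2})&\text{if }r=0,\\
\Theta(\eps^{1/4})&\text{if }r=2,\\
\Theta(\eps^{1/(r+1)})&\text{otherwise.}
\end{cases}
\]
Furthermore, \eqref{eq.main} holds whenever $r\geq3$ and $0<\eps<n^{-5}$.
\end{theorem}

Feeding Theorem~\ref{thm.duality}(b) into Theorem~\ref{thm.upper} would lose a factor of $4$ in the exponent.
To avoid this, we round the midpoints of the weights and features instead.

\begin{lemma}
\label{lem.midpoints}
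Suppose $\eps\leq1/4$ and $(W,H)$ has margin at least $1-\eps$.
Then the midpoints $x_k:=(w_k+h_k)/\|w_k+h_k\|$ satisfy $\alpha(X)\leq\eps$ and $\|w_k-x_k\|\leq\|w_k-h_k\|\leq2\eps^{1/4}$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm.duality}(a) gives $\|w_k-h_k\|^2\leq2\eps+2\sqrt{2\eps}\leq4\sqrt\eps$.
Thus $x_k$ is well defined, and it bisects the short arc from $w_k$ to $h_k$.
This proves the second claim.

Put $m_k:=(w_k+h_k)/2$ and $g_k:=(w_k-h_k)/2$, so that $\|m_k\|^2=1-\|g_k\|^2$ and $\langle w_k,h_k\rangle=1-2\|g_k\|^2$.
For $j\neq k$, the margin condition reads $\langle w_j,h_k\rangle\leq\eps-2\|g_k\|^2$.
Writing $\sigma:=\|g_j\|^2+\|g_k\|^2$, we get
\[
\langle m_j,m_k\rangle
=\frac{\langle w_j,h_k\rangle+\langle w_k,h_j\rangle}{2}+\langle g_j,g_k\rangle
\leq\eps-\frac\sigma2
\leq\eps(1-\sigma)
\leq\eps\|m_j\|\|m_k\|.
\qedhere
\]
\end{proof}

The error $\eps^{1/4}$ is harmless when $r\geq2$, but the other two cases need a closer look.

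\begin{lemma}
\label{lem.small r}
If $r\leq1$, then $\omega_\delta(\eps)=O(\sqrt\eps)$.
\end{lemma}

\begin{proof}
Otherwise, there is a sequence of pairs $(W,H)$ of margin at least $1-\eps$ along which $\eps\to0$, $D(W)/\sqrt\eps\to\infty$, and $W$ converges to some $W^0$.
All asymptotic notation below refers to this sequence.
Let $X$ be the configuration of midpoints, and let $Y\in\SMC(d,n)$ be closest to $X$.
Then $\|X-Y\|_F=O(\sqrt\eps)$ by Lemma~\ref{lem.midpoints}, combined with Theorem~\ref{thm.upper} if $r=1$ and with~\cite{BoroczkyBGK:17} if $r=0$.
Hence $Y\to W^0$, and so $W^0\in\SMC(d,n)$.

By Proposition~\ref{prop.batches}, $W^0$ has disjoint minimal linearly dependent subsets, indexed by $C_1,\ldots,C_l$.
Every $f\in\ker W^0$ satisfies $\|W^0f_+\|^2=\langle W^0f_+,W^0f_-\rangle\leq0$.
By minimality, each $C_a$ is therefore the support of a probability vector $\lambda_a\in\ker W^0$.
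Since $n>2(d-1)$, Rankin's bound implies that $W^0$ spans $\R^d$.
The all-ones row is not orthogonal to $\lambda_1$, so appending it to $W^0$ gives a matrix of full rank $d+1$.
The kernel varies continuously near a matrix of full row rank, so for $a\neq b$, the configurations $W$ have affine dependences that converge to $\lambda_a-\lambda_b$.
Lemma~\ref{lem.radon} then gives $\|w_j-h_j\|=O(\sqrt\eps)$ for every $j\in C:=C_1\cup\cdots\cup C_l$, and so
\begin{equation}
\label{eq.good indices}
w_j=y_j+O(\sqrt\eps),
\qquad
h_j=y_j+O(\sqrt\eps)
\qquad(j\in C).
\end{equation}
If $C=[n]$, this is already a contradiction.

Otherwise, $r=1$, each $C_a$ indexes an antipodal pair, and exactly one index $k$ lies outside $C$.
Then $w^0_k$ is orthogonal to the rest of $W^0$, and so $\langle y_k,y_j\rangle\to0$ for all $j\neq k$.
Since $n=2l+1$, at least $l-1$ of the batches of $Y$ are antipodal pairs, and eventually none of these involves $k$.
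Fix $l-1$ such pairs.
The other three vectors $y_k,y_i,y_{i'}$ lie in the plane $E$ orthogonal to them.
The margin condition gives $\langle w_k,h_j\rangle\leq\eps$ for $j\neq k$, so~\eqref{eq.good indices} implies
\[
\langle w_k,y_j\rangle\leq O(\sqrt\eps)
\qquad(j\neq k).
\]
Applying this to the antipodal pairs shows that $w_k$ is within $O(\sqrt\eps)$ of a unit vector $y\in E$.

Consider the short arc in $E$ from $y$ to $y_k$, whose length tends to zero.
Along it, the inner products with $y_i$ and $y_{i'}$ are $o(1)$, so each is monotone with derivative $\pm(1-o(1))$ in arc length.
Both are at most $O(\sqrt\eps)$ at $y$ and nonpositive at $y_k$.
They are therefore both nonpositive at some point of the arc within $O(\sqrt\eps)$ of $y$.
Substituting this point for $y_k$ gives a member of $\SMC(d,n)$ within $O(\sqrt\eps)$ of $W$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.softmax}]
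If $\delta(W)\geq1-\eps$, then the projection theorem provides $H$ such that $(W,H)$ has margin at least $1-\eps$.
By Lemma~\ref{lem.midpoints},
\begin{equation}
\label{eq.transfer}
\omega_\alpha(\eps)\leq\omega_\delta(\eps)\leq\omega_\alpha(\eps)+2\sqrt n\,\eps^{1/4}
\qquad(\eps\leq1/4).
\end{equation}
If $r\geq3$ and $\eps<n^{-5}$, then $n\sqrt\eps\leq(n^5\eps)^{2/(r+1)}\leq\Phi(n^5\eps)$.
Theorems~\ref{thm.lower} and~\ref{thm.upper} then give~\eqref{eq.main}, and with it, the claimed order.
For $r=1$, combine Theorem~\ref{thm.lower} with Lemma~\ref{lem.small r}.

For the two exceptional cases, note that~\eqref{eq.lipschitz} implies $D(W)\geq\alpha(W)/\sqrt2$.
If $r=2$, then the lower bound follows from the last example in Theorem~\ref{thm.duality}, and the upper bound follows from~\eqref{eq.transfer} and Theorem~\ref{thm.upper}.
If $r=0$, then the upper bound is Lemma~\ref{lem.small r}.
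For the lower bound, let $W$ consist of the basis
\[
e_1,\quad \beta e_1+\gamma e_2,\quad e_3,\quad\ldots,\quad e_d
\]
and its negatives.
Each basis vector has distance at least $\gamma$ from the hyperplane spanned by the others, and its negative lies on the opposite side of that hyperplane.
Hence $\delta(W)\geq\gamma$, while $\alpha(W)=\beta\geq\sqrt\eps$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We have determined the rate at which the characterization in~\cite{AlcalaEtal:26} deteriorates away from the optimum.
This has a direct meaning for the cross-entropy loss at temperature $\tau$, which for a pair of margin $\gamma$ lies between $\frac1n\log(1+e^{-\gamma/\tau})$ and $ne^{-\gamma/\tau}$.
As $\tau\to0$, the loss stays within a constant factor of its minimum exactly when $\gamma=1-O(\tau)$.
For $r\geq3$, such a guarantee places the weights within $O(\tau^{1/(r+1)})$ of a softmax code, and this exponent cannot be improved.

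Two questions are left open.
First, Theorem~\ref{thm.upper} requires $\eps<n^{-5}$, while Theorem~\ref{thm.lower} holds for all $\eps\leq1/e$.
How large can $\eps$ be before $\Phi$ stops describing the worst case?
Second, our examples show what a small loss fails to imply, but they say nothing about the configurations that training visits.
Does gradient descent spend a long time near dumbbells, or does it avoid them?

\end{document}
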